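# Strongly Less Noisy Broadcast Channels With Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete memoryless broadcast channels with $K$ users and private messages, where each user is *strongly less noisy* than the next, in the sense of Steinberg, with coefficient $1/N$ for an integer $N\ge2$. Superposition coding is shown to achieve the capacity region if $K\le 2N-1$. It does so for every $K$ if $N\ge4$ and the input alphabet has at most $N^{N-3}+1$ letters, so the coefficient $1/4$ suffices for binary inputs. For $N\ge 4$, any $K$ and any finite alphabets, it is within a factor $1+N^{-N}$ of capacity. With conference links from stronger to weaker users, the same statements hold for decode and forward (D&F), wherever each user's rate is at least $N/(N-1)$ times its incoming conference capacity. We also determine exactly which coefficients guarantee the interleavability condition of Nair and Wang. Our capacity theorem covers channels that violate it.

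**Index Terms.** Broadcast channels, comparison of channels, conference links, less noisy receivers, strong data processing inequalities, superposition coding.

## I. Introduction

Superposition coding achieves the capacity region of a degraded broadcast channel (BC) with any number of users [1]. The converse builds a Markov chain of auxiliary variables from the past outputs, and it can do so because the outputs themselves can be taken to form a Markov chain. Under the less noisy (LN) order of Körner and Marton [2] the coding scheme still works, but this structure is lost.

The two-user LN channel was solved in [2], and the three-user channel by Nair and Wang [3]. For more users, Nair and Wang proved that superposition coding is optimal when the channel is *interleavable*. This means that a degraded chain of virtual receivers can be placed, in the LN order, between the true ones. They observed that four LN users need not be interleavable, and left the general case open.

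Steinberg [4] made the LN order quantitative, by requiring $\eta I(U;Y_1)\ge I(U;Y_2)$ with $\eta<1$. In his two-user model, the margin between the channels pays for a conference link of capacity $C_{12}$. The D&F scheme of [5], [6] is then optimal for $R_2\ge C_{12}/(1-\eta)$, without physical degradedness. Le Gouic, Steinberg and Wigger [7] enlarged this range for several two-user channels.

We ask whether the same margin can also pay for the missing Markov structure. *How strongly must $K$ users be ordered for the theory of the degraded BC to apply, with or without cooperation?* No margin makes the channels themselves degraded (Example 1). Nevertheless, for finite alphabets we prove the following.

- The coefficient $1/N$ makes superposition coding optimal for up to $2N-1$ users.
- A coefficient that depends only on the input alphabet makes it optimal for every number of users. For up to five input letters, $1/4$ suffices.
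- With coefficient $1/N\le1/4$, the relative loss of superposition coding is at most $N^{-N}$, whatever the alphabet and the number of users.
- These results extend to any network of conference links from stronger to weaker users, on the $K$-user version of the rate range of [4].

The closest earlier work is [3], and we settle how far its condition reaches. For $K\ge4$, the largest coefficient that guarantees interleavability is the root of an explicit polynomial, and lies between $1/(K-1)$ and $1/(K-2)$. On $m$ input letters it is asymptotic to $\max\{1/K,\ \ln\ln m/\ln m\}$ as $K$ and $m$ grow. Our first result therefore includes channels that are not interleavable, and it needs a different converse. For two users we do not improve on [4], [7].

Several tools are borrowed. Virtual receivers come from [3], and second-order criteria for the LN order from [8], [9], [4]. The interpretation of contraction as erasure is in [10]. The new converse uses the chain rule in a random order, which is a form of the area theorem of coding theory [11].

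Section II presents the results on interleavability. The capacity theorem is stated in Section III, and the bound for unrestricted alphabets in Section IV. Section V contains the proofs, and the Appendix verifies the examples.

## II. Strongly less noisy chains

All alphabets are finite and logarithms are natural. All channels have input alphabet $\mathcal X$, with $m=|\mathcal X|$. For channels $W,W'$ with outputs $Y,Y'$, we follow [4] and write $W\succeq_\eta W'$ if
$$\eta I(U;Y)\ge I(U;Y')\quad\text{for every }P_{UX}.$$
The subscript is omitted when $\eta=1$. The contraction coefficient $\eta_{\rm kl}(W)$ is the least $\eta$ such that $\mathrm{Id}\succeq_\eta W$, where $\mathrm{Id}$ is the identity channel.

**Definition 1.** Let $\eta_1,\dots,\eta_{K-1}\in(0,1]$.

1. Channels $W_1,\dots,W_K$ form an $(\eta_1,\dots,\eta_{K-1})$*-LN chain* if $W_k\succeq_{\eta_k}W_{k+1}$ for all $k<K$. If all the $\eta_k$ equal $\eta$, they form an $\eta$*-LN chain*.
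2. The chain is *interleavable* [3] if there are channels $V_1,\dots,V_{K-1}$, each a degraded version of the preceding one, with $W_k\succeq V_k\succeq W_{k+1}$ for all $k<K$.

Let $w_y=W(y|\cdot)$ be the columns of $W$. For a distribution $P$ on $\mathcal X$, and a zero-sum vector $v$ that vanishes outside the support of $P$, put
$$F_W(P,v)=\sum_{y:\ \langle P,w_y\rangle>0}\frac{\langle v,w_y\rangle^2}{\langle P,w_y\rangle}.$$
This is minus the second derivative of $I(X;Y)$ at $P$ in the direction $v$. By [4, Lemma 1], $W\succeq_\eta W'$ if and only if $\eta I(X;Y)-I(X;Y')$ is concave in $P$. Hence
$$W\succeq_\eta W'\iff F_{W'}\le\eta F_W\ \text{ for all }(P,v). \tag{1}$$
We write $F_k=F_{W_k}$. An $\eta$-LN chain satisfies
$$F_j\le\eta^{j-k}F_k\quad(j\ge k),\qquad \eta_{\rm kl}(W_j)\le\eta^{j-1}. \tag{2}$$

For channels $A_j$ and weights $p_j\ge0$ with $\sum_jp_j\le1$, the *mixture* $\bigoplus_jp_jA_j$ selects $j$ with probability $p_j$, independently of the input. It reveals $j$ and the output of $A_j$, and with the remaining probability it outputs an erasure. In particular, $tA$ is the channel $A$ erased with probability $1-t$. The form $F$ of a mixture is $\sum_jp_jF_{A_j}$, and deleting terms of a mixture degrades it.

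Our first result identifies the coefficients that force interleavability.

**Theorem 1.** *Every $(\eta_1,\dots,\eta_{K-1})$-LN chain, on every input alphabet, is interleavable if and only if some probability vector $(p_1,\dots,p_K)$ satisfies*
$$\frac{p_k}{\eta_k}+p_{k+1}\ge1,\qquad 1\le k<K. \tag{3}$$

For $K=3$, the choice $p_2=1$ always works, in agreement with [3].

**Corollary 1.** *Let $K\ge4$. Every $\eta$-LN chain of $K$ channels is interleavable if and only if $\eta\le\eta_K^*$, where $\eta^*_K$ is the unique root in $(0,1)$ of*
$$\sum_{j=1}^{K-1}(-1)^{j-1}(K-j)\,\eta^j=1. \tag{4}$$
*Moreover, $1/(K-1)\le\eta_K^*<1/(K-2)$.*

For instance, $\eta_4^*\approx0.430$ and $\eta_5^*\approx0.309$. The chains that force $\eta_K^*\to0$ have growing input alphabets. The next theorem shows that this is unavoidable.

**Theorem 2.** *Let $N\ge4$ be an integer.*

1. *If $m\le N^{N-3}+1$, then every $(1/N)$-LN chain, of any length, is interleavable.*
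2. *Some $(1/N)$-LN chain with $K=N+3$ and $m\le(N+3)^3(2N)^{N+1}$ is not interleavable.*

*Consequently, let $\eta^*(K,m)$ be the supremum of the coefficients that guarantee interleavability for $K$ channels on $m$ letters. As $\min\{K,m\}\to\infty$,*
$$\eta^*(K,m)=(1+o(1))\max\left\{\frac1K,\ \frac{\ln\ln m}{\ln m}\right\}. \tag{5}$$

Part 1 rests on the following lemma. Up to a factor of two in the LN order, a sufficiently weak channel can be replaced by one that is almost always erased.

**Lemma 1.** *For every channel $W$ there are a channel $\widehat W$ and a number $\sigma$ such that*
$$F_W\le\sigma F_{\widehat W}\le2F_W,\qquad 0\le\sigma\le12(m-1)\,\eta_{\rm kl}(W).$$

The negative results use two further facts. Let $A^{*l}$ be the channel that gives $l$ conditionally independent outputs of $A$ for one input letter. Say that an output $y$ of $A$ *excludes* $x$ if $A(y|x)=0$. Fix a letter $0\in\mathcal X$. For a nonempty set $S\subseteq\mathcal X\setminus\{0\}$, let $e_A(S)$ be the probability, under input $0$, that the output excludes every letter of $S$.

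**Lemma 2.** *For all channels $A,B$:*

1. $F_A\le\big(1/l+\eta_{\rm kl}(A)\big)F_{A^{*l}}$.
2. *If $A\succeq B$, then $e_A(S)\ge e_B(S)$.*

The statements of this section are proved in Sections V-A to V-D.

**Example 1 (No margin implies degradedness).** Let $N\ge2$, $a_k=(4N)^{k-K}$ and $\rho_k=(2N)^{-k}$. Let $W_k$ be a binary symmetric channel with crossover probability $(1-\rho_k)/2$, erased with probability $1-a_k$. Then $W_1,\dots,W_K$ is a $(1/N)$-LN chain in which no channel is a degraded version of another.

## III. Cooperative BC with $K$ users

Let $P_{Y_1\cdots Y_K|X}$ be a memoryless BC with marginals $W_1,\dots,W_K$. For each $j<k$ there is a conference link of capacity $C_{jk}\ge0$ from user $j$ to user $k$. The total capacity entering user $k$ is
$$\Gamma_k=\sum_{j<k}C_{jk}.$$

**Definition 2.** A code of length $n$ maps independent uniform messages $M_1,\dots,M_K$, of rates $R_1,\dots,R_K$, to an input $X^n$. The users then act in the order $1,\dots,K$. User $j$ observes $Y_j^n$ and the conference messages sent to it. It estimates $M_j$, and sends each user $k>j$ a message with at most $e^{nC_{jk}}$ values. The capacity region $\mathcal C$ is the closure of the set of rate vectors achievable with vanishing average error probability.

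Let $\mathcal R$ be the closure of the set of vectors $\mathbf r\ge0$ such that
$$r_k\le I(U_k;Y_k|U_{k+1}),\qquad1\le k\le K, \tag{6}$$
for some Markov chain $U_K - \cdots - U_2 - X - (Y_1,\dots,Y_K)$, where $U_1=X$ and $U_{K+1}$ is constant. This is the superposition coding region without cooperation. It is convex, since a time-sharing variable can be added to each of $U_2,\dots,U_K$.

**Theorem 3.** *Let the marginals form a $(1/N)$-LN chain, where $N\ge2$ is an integer. Assume that at least one of the following holds:*

*(a) $K\le2N-1$;*

*(b) $N\ge4$ and $m\le N^{N-3}+1$.*

*Then a rate vector $\mathbf R$ satisfying*
$$R_k\ge\frac N{N-1}\,\Gamma_k,\qquad1\le k\le K, \tag{7}$$
*belongs to $\mathcal C$ if and only if $\mathbf R-\boldsymbol\Gamma\in\mathcal R$. In that case it is achieved by superposition coding with D&F. In particular, without conference links, $\mathcal C=\mathcal R$.*

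The proof is in Section V-E. Three comments are in order.

1. The theorem holds for every joint law of the outputs with the given marginals.
2. Condition (b) does not restrict $K$ or the output alphabets. The coefficient $1/4$ covers five input letters, $1/5$ covers $26$, and $1/10$ covers $10^7$.
3. If $N+2\le K\le2N-1$, Corollary 1 shows that some channels covered by (a) are not interleavable. The first such case is five users with coefficient $1/3$.

The strongly more capable relation of [4] requires only $\eta I(X;Y_k)\ge I(X;Y_{k+1})$ for all $P_X$. Nair and Xia [12] showed that superposition coding can fail for three more capable users. No margin repairs this.

**Example 2 (Strongly more capable users).** Let $X=(X',X'')$ be two bits, and let $0<\eta<1$. User 1 sees $X$. User 2 sees $X'$ or $X''$, each with probability $\eta/2$, and knows which. User 3 sees their modulo-two sum with probability $\eta^2/2$. Otherwise the outputs are erased. Each user is strongly more capable than the next with coefficient $\eta$. The triple $(1,0,\eta^2/2)$, in bits, is achievable without cooperation, but not by codes in which user 2 decodes $M_3$.

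## IV. Unrestricted alphabets and number of users

When neither condition of Theorem 3 holds, superposition coding is still very close to optimal.

**Theorem 4.** *Let the marginals form a $(1/N)$-LN chain, where $N\ge4$ is an integer and $K,m$ are arbitrary. Put $\kappa=1+N^{-N}$. If $\mathbf R\in\mathcal C$ satisfies (7), then $\mathbf R-\boldsymbol\Gamma\in\kappa\mathcal R$, and superposition coding with D&F achieves $\mathbf R/\kappa$. In particular, without conference links,*
$$\mathcal R\subseteq\mathcal C\subseteq(1+N^{-N})\,\mathcal R .$$

The proof is in Section V-F. The guarantee applies to each user's rate, however small that rate is. The loss is below $0.4\%$ for coefficient $1/4$, and at most one part in $10^{10}$ for coefficient $1/10$.

We do not know whether some fixed $N$ allows $\kappa=1$ for all $K$ and $m$. Corollary 1 shows that interleaving cannot prove this. Our negative results in Section II concern interleavability only, and do not show that superposition coding is suboptimal.

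## V. Proofs

### A. Proof of Lemma 1

Constant columns contribute nothing to $F_W$. If all columns are constant, take $\sigma=0$. For a nonconstant column $w=w_y$, let $a$ and $b$ be its smallest and largest entries, and put
$$\lambda=\frac{b-a}{b},\qquad u=\frac{a^2}{b},\qquad u'=2b-a .$$
Replace $w$ by the two nonnegative vectors $\lambda(w-u)$ and $\lambda(u'-w)$. Their sum is the constant
$$\sigma_y=\lambda(u'-u)=\frac{(b-a)^2(2b+a)}{b^2}\le\frac{6(b-a)^2}{a+b}. \tag{8}$$
Let $\sigma=\sum_y\sigma_y$, the sum being over the nonconstant columns. The new vectors, divided by $\sigma$, are the columns of a channel $\widehat W$.

*Comparison of the forms.* Fix $(P,v)$ and let $s=\langle P,w\rangle\in[a,b]$. If $s=0$, then $\langle v,w\rangle=0$ and none of the three columns contributes. Otherwise, since $v$ has zero sum, the two new columns contribute to $\sigma F_{\widehat W}$ the amount
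$$\lambda\phi(s)\,\frac{\langle v,w\rangle^2}{s},\qquad \phi(s)=\frac s{s-u}+\frac s{u'-s}.$$
It suffices to show that $1\le\lambda\phi(s)\le2$.

The first term of $\phi$ is nonincreasing in $s$ and the second is increasing. Evaluating them at $a$ and $b$ respectively shows that each is at most $1/\lambda$. (If $a=0$, the first term is identically $1=1/\lambda$.)

For the lower bound, note that
$$\frac{(s-u)(u'-s)}{s}=u+u'-s-\frac{uu'}s\le(\sqrt{u'}-\sqrt u)^2 .$$
Hence $\phi(s)\ge(1+\rho)/(1-\rho)$, where $\rho=\sqrt{u/u'}\ge a/(2b-a)$. This gives $\phi(s)\ge b/(b-a)=1/\lambda$.

*The bound on $\sigma$.* Let $d(s,t)=|s-t|/\sqrt{s+t}$, with $d(0,0)=0$. For $a\le s\le b$,
$$d(a,s)+d(s,b)\ge d(a,b).$$
This is Jensen's inequality for $t^{-1/2}$: the numbers $a+s$ and $s+b$, with weights proportional to $s-a$ and $b-s$, have mean $a+b$. It follows that $d(a,s)^2+d(s,b)^2\ge d(a,b)^2/2$. Apply this to the $m-2$ other entries of $w$, and include the extreme pair itself, to get
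$$\sum_{\{x,x'\}}d\big(w(x),w(x')\big)^2\ge\frac m2\,\frac{(b-a)^2}{a+b}. \tag{9}$$
Next, evaluate $F_W\le\eta_{\rm kl}(W)F_{\rm Id}$ with $P$ uniform on $\{x,x'\}$ and $v=1_x-1_{x'}$. This gives
$$\sum_yd\big(w_y(x),w_y(x')\big)^2\le2\eta_{\rm kl}(W). \tag{10}$$
By (8)–(10), $\sigma\le6\cdot\frac2m\binom m2\cdot2\eta_{\rm kl}(W)=12(m-1)\eta_{\rm kl}(W)$. $\square$

### B. Proof of Lemma 2

*Part 1.* Let $X\sim P$. For any function $g$ of the output of any channel $W$, the Cauchy–Schwarz inequality gives the Cramér–Rao bound
$$\Big(\sum_xv(x)\,\mathbb E[g|X=x]\Big)^2\le F_W(P,v)\operatorname{Var}g. \tag{11}$$
Let $w_y$ be the columns of $A$, let $F=F_A(P,v)$, and take $g(y)=\langle v,w_y\rangle/\langle P,w_y\rangle$. Then
$$\mathbb Eg=0,\qquad\operatorname{Var}g=F,\qquad\sum_xv(x)\,\mathbb E[g|X=x]=F .$$
Put $D=\operatorname{Var}\mathbb E[g|X]$ and $v'(x)=P(x)\mathbb E[g|X=x]$. Since $F_{\rm Id}(P,v')=D$, inequality (11) with $v'$ gives $D^2\le\eta_{\rm kl}(A)DF$. Thus $D\le\eta_{\rm kl}(A)F$.

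The average of $g$ over the $l$ outputs of $A^{*l}$ has the same conditional mean as $g$. Its variance is $D+(F-D)/l\le(\eta_{\rm kl}(A)+1/l)F$. Applying (11) to this average proves the claim.

*Part 2.* Let $\pi$ be uniform on $S$, and take $P_\theta=\theta1_0+(1-\theta)\pi$ and $v=1_0-\pi$. As $\theta\downarrow0$,
$$\theta F_A(P_\theta,v)=\sum_y\frac{\theta\,(w_y(0)-\langle\pi,w_y\rangle)^2}{\theta w_y(0)+(1-\theta)\langle\pi,w_y\rangle}\ \longrightarrow\sum_{y:\langle\pi,w_y\rangle=0}w_y(0)=e_A(S).$$
The same holds for $B$, and the claim follows from (1). $\square$

### C. Proof of Theorem 1 and Corollary 1

*1) Sufficiency.* Let $V_k=\bigoplus_{j=k}^Kp_jW_j$. These channels form a degraded chain. Since $\sum_jp_j=1$,
$$F_k\ge F_{V_k}\ge\Big(\frac{p_k}{\eta_k}+p_{k+1}\Big)F_{k+1}\ge F_{k+1}.$$

*2) Necessity.* Suppose that no probability vector satisfies (3), so that $K\ge4$. The minimum of $\sum_jp_j$ over $\mathbf p\ge0$ satisfying (3) then exceeds $1$. The dual linear program maximizes $\sum_{k=1}^{K-1}q_k$ over $\mathbf q\ge0$, subject to $q_k/\eta_k+q_{k-1}\le1$ for $1\le k\le K$. Here and below, terms containing $q_0$ or $q_K$ are zero. After slightly scaling down a dual optimum, we have $\mathbf q$ and $\epsilon>0$ with
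$$\sum_{k=1}^{K-1}q_k>1,\qquad\frac{q_k}{\eta_k}+q_{k-1}\le1-\epsilon . \tag{12}$$

*Construction.* Choose integers $L\ge K/\epsilon$ and $\nu\ge2/\min_k\eta_k$. Put $s_r=L\nu^r$ and $b=s_{K-2}$. The input alphabet consists of the letter $0$ and disjoint blocks $B_1,\dots,B_{K-1}$, each of size $b+1$. Let $E_g$ be the channel whose output, for input $x$, is uniform on $B_g\setminus\{x\}$. Define
$$W_k=q_{k-1}E_{k-1}\ \oplus\ \frac{q_k}{\eta_k}E_k\ \oplus\bigoplus_{g=k+1}^{K-1}\frac1L\,E_g^{*s_{g-k}},\qquad1\le k\le K. \tag{13}$$
By (12), the weights sum to at most one.

*The chain has the required coefficients.* The coefficient $\eta_{\rm kl}$ of a channel is at most the largest total variation distance between two of its rows [13]. That distance is $1/b$ for $E_g$, so $\eta_{\rm kl}(E_g^{*s})\le s/b$. Part 1 of Lemma 2 now gives
$$F_{E_g^{*s}}\le\frac2l\,F_{E_g^{*sl}}\qquad\text{whenever }sl\le b. \tag{14}$$
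We check $F_{k+1}\le\eta_kF_k$ one block at a time.

- In block $k$, the weights of $E_k$ in $W_{k+1}$ and $W_k$ are $q_k$ and $q_k/\eta_k$.
- In block $k+1$, the weight of $E_{k+1}$ in $W_{k+1}$ is at most one. Apply (14) with $s=1$ and $l=L\nu$.
- In a block $g>k+1$, apply (14) with $s=s_{g-k-1}$ and $l=\nu$.

*The chain is not interleavable.* Suppose that $V_1,\dots,V_{K-1}$ interleave it. Realize their outputs as a Markov chain $X - Z_1 - \cdots - Z_{K-1}$, and set $X=0$. Let $D_k$ be the random set of letters excluded by $Z_k$. If the realized $Z_k$ is possible under input $x$, then so is the realized $Z_{k+1}$. Hence $D_{k+1}\subseteq D_k$ almost surely.

For distinct $x,x'\in B_k$, Part 2 of Lemma 2 and (13) give
$$\Pr(x\in D_k)\ge e_{W_{k+1}}(\{x\})=\frac{q_k}{b+1},\qquad\Pr(x,x'\in D_k)\le e_{W_k}(\{x,x'\})=0 .$$
So $D_k$ meets $B_k$ with probability at least $q_k$, and the same is true of $D_1$.

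No output of $W_1$ excludes letters from two different blocks. Since $W_1\succeq V_1$, the same lemma shows that $D_1$ meets at most one block, almost surely. Thus $\sum_kq_k\le1$, contradicting (12).

*3) Equal coefficients.* Define $q_0=0$ and $q_k=\eta(1-q_{k-1})$ for $1\le k<K$. Put $p_k=q_{K-k}$ for $1\le k\le K$. These vectors are feasible for the dual and the primal program, and have the same sum $S(\eta)$. So $S(\eta)$ is the optimal value.

Solving the recursion shows that $S(\eta)$ is the left side of (4). The value of the primal program is nondecreasing in $\eta$. Being a nonconstant polynomial, $S$ is therefore strictly increasing on $(0,1]$.

Clearly $S(\eta)\le(K-1)\eta$. Summing the recursion gives $(1+\eta)S(\eta)=\eta(K-1+q_{K-1})$. At $\eta=1/(K-2)$ we have $q_{K-1}>0$, and so $S(\eta)>1$. The corollary follows. $\square$

### D. Proof of Theorem 2

*Part 1.* Put $\eta=1/N$, and define pairs $(p_j,A_j)$ for $1\le j<K$. For $j<N$, take $(p_j,A_j)=(\eta,W_j)$. For $j\ge N$, take the pair $(\sigma,\widehat W)$ that Lemma 1 assigns to $W_{j+1}$. In both cases
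$$F_{j+1}\le p_jF_{A_j}\le2\eta F_j .$$
By (2) and Lemma 1,
$$\sum_jp_j\le\frac{N-1}N+12N^{N-3}\sum_{j\ge N}N^{-j}=\frac{N-1}N+\frac{12}{N^2(N-1)}\le1 .$$
So the mixtures $V_k=\bigoplus_{j=k}^{K-1}p_jA_j$ are channels, and they form a degraded chain. They satisfy
$$F_{k+1}\le F_{V_k}\le\frac{2\eta}{1-\eta}F_k\le F_k .$$

*Part 2.* With $K=N+3$ and $\eta_k=1/N$, condition (12) holds for $q_k=\frac{N+2}{(N+1)(N+3)}$ and $\epsilon=1/K$. Take $L=K^2$ and $\nu=2N$ in (13). Then $b=K^2(2N)^{N+1}$, and $m=1+(K-1)(b+1)\le Kb$.

*Proof of (5).* A chain that is not interleavable remains so, with the same coefficient, if we duplicate input letters or append channels with constant output. Let $N_1$ be the least $N\ge4$ with $N^{N-3}+1\ge m$. Let $N_2$ be the largest $N$ with $(N+3)^3(2N)^{N+1}\le m$. For large $K$ and $m$, Parts 1 and 2 and Corollary 1 give
$$\frac1{\min\{K-1,N_1\}}\le\eta^*(K,m)\le\frac1{\min\{K-3,N_2\}}.$$
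Both $N_1$ and $N_2$ are asymptotic to $\ln m/\ln\ln m$. $\square$

### E. Proof of Theorem 3

*1) Direct part.* This part uses neither (a) nor (b). Let $\mathbf r=\mathbf R-\boldsymbol\Gamma\in\mathcal R$. By (7), $r_k\ge R_k/N$. Fix $0<\theta<1$, and choose auxiliaries with $I(U_k;Y_k|U_{k+1})\ge\theta r_k$ for all $k$.

Use a standard $K$-layer superposition code [1], in which layer $k$ carries $M_k$ at rate $\theta^2R_k$. Split $M_k$ into independent parts: one of rate $\theta^2C_{jk}$ for each $j<k$, and one of rate $\theta^2r_k$.

For $j<k$, the strong LN relation, applied for each value of $U_{k+1}$, gives
$$I(U_k;Y_j|U_{k+1})\ge N\,I(U_k;Y_k|U_{k+1})\ge\theta R_k .$$
Therefore user $j$ can decode layers $K,K-1,\dots,j+1$ successively from its own output. It sends each user $k>j$ the part of $M_k$ assigned to their link.

User $k$, having decoded layers $K,\dots,k+1$ and received these parts, has $e^{n\theta^2r_k}$ candidates for $M_k$. It finds the correct one with high probability, since $I(U_k;Y_k|U_{k+1})\ge\theta r_k$. Now let $\theta\uparrow1$.

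*2) Reduction of the converse.* For a given code, put $T_k=(M_k,\dots,M_K)$, with $T_{K+1}$ constant, and define
$$\iota_k=\frac1nI(M_k;Y_k^n|T_{k+1})=\frac1n\big[H(Y_k^n|T_{k+1})-H(Y_k^n|T_k)\big].$$
The conference messages entering user $k$ have entropy at most $n\Gamma_k$. By Fano's inequality,
$$R_k-\Gamma_k\le\iota_k+o(1). \tag{15}$$
The set $\mathcal R$ is closed, and contains every nonnegative vector below one of its points. So it suffices to prove that $\boldsymbol\iota\in\mathcal R$ for every code.

*3) Converse under (b).* By Theorem 2, the following lemma applies with $\boldsymbol\Delta=0$. That case is the converse of [3]. The error terms will be needed for Theorem 4.

**Lemma 3.** *Let $V_1,\dots,V_{K-1}$ be a degraded chain with outputs $Z_k$. Suppose that $V_k\succeq W_{k+1}$, and that $I(U;Z_k)\le I(U;Y_k)+\Delta_k$ for every $P_{UX}$. Put $\Delta_K=0$. Then $\boldsymbol\iota\le\mathbf r+\boldsymbol\Delta$ for some $\mathbf r\in\mathcal R$.*

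*Proof.* Pass $X^n$ through the degraded chain, letter by letter. Set $U_{1,i}=X_i$ and $U_{k,i}=(T_k,Z_{k-1}^{i-1})$ for $2\le k\le K$, and let $U_{K+1,i}$ be constant. For $2\le k<K$, the variable $U_{k+1,i}$ is obtained from $U_{k,i}$ by dropping $M_k$ and applying the degrading channel. So these variables form the Markov chain required in (6).

For sequences $Y^n,Z^n$ and any $T$, telescoping $H(Y_i^n|T,Z^{i-1})$ over $i$ gives the usual Csiszár-type identity
$$H(Y^n|T)-\sum_iH(Y_i|T,Z^{i-1})=\sum_i\big[I(Y_{i+1}^n;Z_i|T,Z^{i-1})-I(Y_{i+1}^n;Y_i|T,Z^{i-1})\big].$$
In our applications, $Y_{i+1}^n - X_i - (Y_i,Z_i)$ is a Markov chain given $(T,Z^{i-1})$, so the hypotheses apply to each summand. For $(Y,Z,T)=(Y_k,Z_k,T_{k+1})$, each summand is at most $\Delta_k$. For $(Y,Z,T)=(Y_k,Z_{k-1},T_k)$, each is nonnegative. Thus
$$H(Y_k^n|T_{k+1})\le\sum_iH(Y_{k,i}|U_{k+1,i})+n\Delta_k,\qquad H(Y_k^n|T_k)\ge\sum_iH(Y_{k,i}|U_{k,i}).$$
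The first inequality also holds for $k=K$, by subadditivity. The second holds for $k=1$, since the channel is memoryless. Subtracting,
$$\iota_k\le\frac1n\sum_iI(U_{k,i};Y_{k,i}|U_{k+1,i})+\Delta_k ,$$
and the lemma follows from the convexity of $\mathcal R$. $\square$

*4) Converse under (a).* Here an interleaving need not exist. We use instead a family of degraded chains indexed by $t\in[0,1]$, each of which lies between erased versions of the true channels.

For a channel $A$, let $Z_A^{\sim i}$ be its outputs on all letters of $X^n$ except the $i$th. For a function $T$ of the messages, define
$$h_k(T,A)=\frac1n\sum_iH(Y_{k,i}|T,Z_A^{\sim i}).$$
We need two properties:
$$A\succeq B\ \Longrightarrow\ h_k(T,A)\le h_k(T,B), \tag{16}$$
$$\int_0^1h_k(T,tW_k)\,dt=\frac1nH(Y_k^n|T). \tag{17}$$

To prove (16), replace $A$ by $B$ at one position $l\ne i$ at a time, as in [3, Lemma 1]. Given $T$ and the outputs at the positions other than $i$ and $l$, apply $A\succeq B$ with $U=Y_{k,i}$ and input $X_l$.

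To prove (17), assign independent uniform times in $[0,1]$ to the positions, and expand $H(Y_k^n|T)$ by the chain rule in the order of these times. Given that position $i$ has time $t$, each other position precedes it independently with probability $t$. Averaging over the times gives (17).

Put $\eta=1/N$ and $c=\eta/(1-\eta)=1/(N-1)$. For $1\le j<K$, define
$$a_j(t)=\begin{cases}1+c-t,&j\text{ even and }t>c,\\ t,&\text{otherwise.}\end{cases}$$
Each $a_j$ preserves the uniform distribution on $[0,1]$. The values for an odd and an even index sum to at most $1+c$. By (a), there are at most $N-1$ indices of each parity, so
$$\sum_j\eta\,a_j(t)\le\eta(N-1)(1+c)=1 .$$
Hence, for each $t$, the mixtures
$$V_k^t=\bigoplus_{j=k}^{K-1}\eta\,a_j(t)\,W_j,\qquad 1\le k<K,$$
form a degraded chain. Let $V_K^t$ have constant output. By (2),
$$a_k(t)F_{k+1}\le F_{V_k^t}\le c\,\max_ja_j(t)\,F_k\le tF_k,\qquad 1\le k<K .$$
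For the last inequality, the maximum equals $t$ when $t\le c$, and is at most $1$ when $t>c$. Thus
$$tW_k\succeq V_k^t\succeq a_k(t)W_{k+1}. \tag{18}$$
The left relation also holds for $k=K$. Combining (16)–(18), and using that $a_{k-1}$ preserves the uniform distribution, we obtain
$$\frac1nH(Y_k^n|T_{k+1})\le\int_0^1h_k(T_{k+1},V_k^t)\,dt,\qquad 1\le k\le K,$$
$$\frac1nH(Y_k^n|T_k)=\int_0^1h_k\big(T_k,a_{k-1}(t)W_k\big)\,dt\ge\int_0^1h_k(T_k,V_{k-1}^t)\,dt,\qquad2\le k\le K.$$

For each $(i,t)$, put $U_1^{i,t}=X_i$ and $U_k^{i,t}=\big(T_k,Z^{\sim i}_{V^t_{k-1}}\big)$ for $2\le k\le K$, with the outputs generated by successive degradation. Let $U_{K+1}^{i,t}$ be constant. As in Lemma 3, these variables form the required Markov chain. Together with $H(Y_1^n|T_1)=\sum_iH(Y_{1,i}|X_i)$, the two inequalities give
$$\iota_k\le\frac1n\sum_i\int_0^1I\big(U_k^{i,t};Y_{k,i}\,\big|\,U_{k+1}^{i,t}\big)\,dt,\qquad1\le k\le K .$$
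The right side is an average of points of the closed convex set $\mathcal R$. Hence $\boldsymbol\iota\in\mathcal R$. $\square$

### F. Proof of Theorem 4

By Theorem 3 we may assume that $K\ge2N$. Put $\eta=1/N$, and let $C_k$ be the capacity of $W_k$. Then $C_j\le\eta^{j-k}C_k$ for $j\ge k$.

Let $W_{[l]}$ be the channel that gives conditionally independent outputs $\tilde Y_l,\dots,\tilde Y_{K-1}$ of $W_l,\dots,W_{K-1}$. For $1\le k<K$, put $l=\max\{k,N\}$ and
$$V_k=\Big(\bigoplus_{j=k}^{N-1}\eta W_j\Big)\oplus\eta W_{[l]} .$$
The weights sum to at most one. The channel $V_{k+1}$ is obtained from $V_k$ by deleting a term or a coordinate, so the chain is degraded. Also $V_k\succeq\eta W_k\succeq W_{k+1}$. It remains to bound the error $\Delta_k$ in Lemma 3.

For $j>l$, write $G_j=(\tilde Y_l,\dots,\tilde Y_{j-1})$. By (2) and conditional independence,
$$\begin{aligned}
I(U;\tilde Y_j|G_j)&\le I(U;Y_j)+I(G_j;\tilde Y_j|U)\\
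&\le I(U;Y_j)+\eta^{j-1}I(G_j;X|U)\\
&\le I(U;Y_j)+\eta^{j-1}\,\frac{\eta^{l-k}}{1-\eta}\,C_k .
\end{aligned}$$
Summing by the chain rule, the output $Z_k$ of $V_k$ satisfies
$$I(U;Z_k)\le\eta\sum_{j\ge k}I(U;Y_j)+\frac{\eta^{2l-k+1}}{(1-\eta)^2}\,C_k .$$
The first term is at most $\frac{\eta}{1-\eta}I(U;Y_k)\le I(U;Y_k)$. Since $2l-k=N+|k-N|$, Lemma 3 applies with $\Delta_k=\epsilon_kC_k$, where
$$\epsilon_k=\frac{\eta^{N+1+|k-N|}}{(1-\eta)^2},\qquad\sum_{k<K}\epsilon_k\le\eta^N\,\frac{\eta(1+\eta)}{(1-\eta)^3}\le N^{-N}.$$
The last step uses $\eta\le1/4$.

The vector with $k$th coordinate $C_k$ and all other coordinates zero lies in $\mathcal R$: take $U_j=X$ for $j\le k$, and $U_j$ constant for $j>k$. By Lemma 3 and convexity,
$$\boldsymbol\iota\in\Big(1+\sum_{k<K}\epsilon_k\Big)\mathcal R\subseteq\kappa\mathcal R .$$
Now (15) gives $\mathbf R-\boldsymbol\Gamma\in\kappa\mathcal R$. Finally, the direct part of Theorem 3, applied with link capacities $C_{jk}/\kappa$, achieves $\mathbf R/\kappa$. $\square$

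## Appendix

### A. Derivation of Example 1

For $P=\big(\frac{1+s}2,\frac{1-s}2\big)$ and $v=\big(\frac12,-\frac12\big)$,
$$F_k(P,v)=\frac{a_k\rho_k^2}{1-\rho_k^2s^2}.$$
From $k$ to $k+1$, the numerator is divided by $N$ and the denominator does not decrease. So the chain is $(1/N)$-LN, and no channel is a degraded version of a later one.

The total variation distance between the rows of $W_k$ is $a_k\rho_k$, which doubles with $k$. Degradation cannot increase this distance, so no channel is a degraded version of an earlier one. $\square$

### B. Derivation of Example 2

We use bits here. Let $S$ be the modulo-two sum of $X'$ and $X''$, and let $p=\eta^2/2$. We have
$$I(X;Y_1)=H(X),\qquad I(X;Y_2)=\tfrac\eta2\big[H(X')+H(X'')\big],\qquad I(X;Y_3)=pH(S).$$
The middle quantity lies between $\frac\eta2H(X)$ and $\eta H(X)$, which gives both strongly more capable relations. To achieve $(1,0,p)$, send $M_1$ uncoded in the bits $X'$, and send $M_3$ by an erasure code in the bits $S$.

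Consider any sequence of reliable codes approaching these rates. Let $J$ be the set of positions that are not erased at user 3. Fano's inequality and the chain rule give
$$np-o(n)\le np-H(S_J|M_3,J)\le np-pH(S^n|M_3),$$
so $H(S^n|M_3)=o(n)$. Fano's inequality at user 1 gives $H(X^n|M_3)\ge n-o(n)$.

View user 2's channel as selecting one bit of each $X_i$ and then erasing it with probability $1-\eta$. For each selection pattern, the $n$ selected bits together with $S^n$ determine $X^n$. Their entropy given $M_3$ is therefore $n-o(n)$. Hence $I(M_3;Y_2^n)=o(n)$, and user 2 cannot decode $M_3$. $\square$
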